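# Four Random Diagonal-Circulant Layers Match a Dense Random Matrix: Optimal Dimension Reduction in Time $O(n\log n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Products of diagonal and circulant matrices are a standard compact substitute for dense layers. For a bounded number of random factors, the known embedding guarantees either lose logarithmic factors or require a target dimension below roughly $\sqrt n$. We remove both restrictions.

First, we prove that three Fourier or Hadamard transforms, separated by two random sign matrices, spread out every sparse vector, up to sparsity proportional to $n$. This gives a Kashin decomposition with constant distortion that is applied in time $O(n\log n)$.

Secondly, we prove that four random diagonal-circulant layers satisfy the Hanson–Wright inequality of a dense Haar matrix, at all scales and up to absolute constants. The only extra cost is one small failure probability, which does not depend on the number of inputs. We obtain Johnson–Lindenstrauss embeddings, restricted isometries and Gordon's embedding theorem with the Gaussian number of rows, in time $O(n\log n)$ for every target dimension. Seven blocks, each made of random signs and one transform, suffice for these embeddings. The three blocks commonly used in practice do not.

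## 1 Introduction

### 1.1 Context and Motivation

A diagonal-circulant layer of width $n$ has $2n$ weights and is applied with $O(n\log n)$ operations. Araujo (2021) studies networks made of such layers and asks how they compare with dense ones when the number of factors is far below $n$. That thesis bounds the number of factors needed to approximate a low-rank matrix. It also proposes a random initialization and computes the covariance of the output for one input.

As the thesis recalls, the architecture comes from fast dimension reduction. A dense Gaussian matrix with $m=O(\varepsilon^{-2}\log N)$ rows preserves the distances between $N$ points within a factor $1\pm\varepsilon$. Since Ailon & Chazelle (2009), a central goal has been to obtain the same guarantee at the cost of a few fast Fourier transforms. Practitioners use the product $HD_3HD_2HD_1$ of Walsh–Hadamard and random sign matrices as if it were a uniform rotation (Andoni et al., 2015; Yu et al., 2016).

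### 1.2 Problem Statement and Contributions

We consider two questions.

1. *Can a bounded number of random structured factors spread out all sparse vectors, even at linear sparsity?*
2. *Does such a product preserve the geometry of its inputs as well as a dense random matrix?*

Both answers are positive. For the first, let $F$ be the Fourier or Walsh–Hadamard matrix and let $D,D'$ be random sign matrices. Theorem 4.1 shows that, with high probability, every $k\times k$ submatrix of $FD'FDF$ has norm $O((k/n)^{1/3})$. No factor $\log n$ appears.

For the second, Theorem 5.1 shows that a product $U$ of four random diagonal-circulant layers satisfies
$$\Big|\langle Ux,AUx\rangle-\frac{\operatorname{tr}A}{n}\Big|\le C\,\frac{\sqrt k\,\|A\|_F+k\|A\|}{n}$$
simultaneously for any $N$ prescribed pairs of a unit vector $x$ and a matrix $A$, with probability at least $1-Ne^{-k}-e^{-n^c}$. Without the last term, this is the bound for a Haar matrix. Arguments that combine this inequality with a union bound therefore transfer from dense to structured matrices with no logarithmic loss.

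**Outline.** Sections 2 and 3 give the background and the related work. Sections 4 and 5 prove the two theorems. Section 6 derives the embeddings, an initialization guarantee for deep ReLU networks, and the counterexample for three blocks.

## 2 Background

### 2.1 Random Diagonal-Circulant Products

A unitary matrix of order $n$ is *flat* if all its entries have modulus $n^{-1/2}$. A *sign matrix* is a diagonal matrix with independent uniform entries in $\{-1,1\}$.

**Definition 2.1.** Fix flat matrices $F_1,\dots,F_8$ and draw independent sign matrices $D_1,\dots,D_8$. For $K\le 8$, set
$$U_K=F_KD_K\cdots F_1D_1,\qquad V_K=F_K^*U_K .$$

Suppose $F_j$ is the unitary Fourier matrix for odd $j$ and its inverse for even $j$. Then $C_j=F_{2j}D_{2j}F_{2j-1}$ is a complex circulant matrix, and
$$U_8=(C_4D_7)(C_3D_5)(C_2D_3)(C_1D_1)$$
consists of four diagonal-circulant layers. Taking every $F_j$ equal to the Walsh–Hadamard matrix $H$ gives a real matrix. Both choices use $8n$ random bits and $O(n\log n)$ operations.

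### 2.2 Notation and Probabilistic Tools

The letters $C,c$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. We write $\|\cdot\|$ for the Euclidean and spectral norms.

For $r\ge1$, let $\|v\|_{(r)}$ be the Euclidean norm of the $\lceil r\rceil$ largest entries of $v$. The other entries have modulus at most $\|v\|_{(r)}/\sqrt r$. Hölder's inequality gives
$$\|v\|_{(r)}\le \lceil r\rceil^{1/2-1/p}\|v\|_p\qquad(p\ge2).\tag{1}$$

Let $\mu_k(\Phi)$ be the largest norm of a $k\times k$ submatrix of $\Phi$. A centered random vector $\xi$ is *$L$-subgaussian* if $\mathbb P(|\langle w,\xi\rangle|>t)\le2e^{-t^2/L^2}$ for all unit $w$ and all $t>0$.

We use the following standard results. Here $\eta$ is a vector of independent signs.

- **Hoeffding's inequality.** We have $\mathbb P(|\sum\eta_la_l|>t\|a\|)\le4e^{-t^2/4}$. The $L^p$ norm of this sum is $\lesssim\sqrt p\,\|a\|$.
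- **Convex concentration** (Boucheron et al., 2013, Theorem 6.10). If $f$ is convex and $L$-Lipschitz, then $\mathbb P(f(\eta)>\mathbb Ef(\eta)+Lt)\le e^{-t^2/8}$.
- **Nets.** There is a set $\mathcal N_k$ of at most $e^{Ck\log(en/k)}$ unit $k$-sparse vectors such that $\|v\|_{(k)}\le2\max_{w\in\mathcal N_k}|\langle w,v\rangle|$ and $\mu_k(\Phi)\le2\max_{x,w\in\mathcal N_k}\Re\langle w,\Phi x\rangle$.
- **Smoothness of $\ell_6$** (Ball et al., 1994). If $f$ is fixed and $\xi$ has a symmetric law, then $\mathbb E\|f+\xi\|_6^2\le\|f\|_6^2+5\,\mathbb E\|\xi\|_6^2$.
- **Decoupling** (Foucart & Rauhut, 2013, Theorem 8.11). Let $\eta'$ be an independent copy of $\eta$. For vectors $a_{ij}$ and convex $\Psi$,
$$\mathbb E\Psi\Big(\sum_{i\ne j}\eta_i\eta_ja_{ij}\Big)\le\mathbb E\Psi\Big(4\sum_{i,j}\eta_i\eta'_ja_{ij}\Big).$$
- **Bilinear forms** (a consequence of Vershynin, 2018, Lemmas 6.2.2 and 6.2.3). If $\xi,\xi'$ are independent and $L$-subgaussian, then for $p\ge1$,
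$$(\mathbb E|\langle\xi,A\xi'\rangle|^p)^{1/p}\lesssim L^2(\sqrt p\,\|A\|_F+p\|A\|).\tag{2}$$

## 3 Related Work

**Optimal dimension in a restricted range.** Ailon & Liberty (2009) iterate randomized Hadamard transforms and reach the optimal dimension when $m\le n^{1/2-\gamma}$, for fixed $\gamma>0$. Ailon & Rauhut (2014) obtain optimal restricted isometries for sparsity up to about $\sqrt n$. Bamberger & Krahmer (2021) embed large batches of points using fast matrix multiplication.

The closest result is that of Jain et al. (2022). Using Kac's walk, they reach the optimal dimension in time $O(n\log n+m\operatorname{polylog}n)$. This is $O(n\log n)$ when $m\le n/\operatorname{polylog}n$. Their transform is not a bounded product of Fourier and diagonal matrices.

**Full range with logarithmic losses.** Partial circulant embeddings were studied by Hinrichs & Vybíral (2011). Restricted isometry estimates are known for subsampled Fourier matrices (Rudelson & Vershynin, 2008; Bourgain, 2014; Haviv & Regev, 2017) and for partial circulant matrices (Krahmer et al., 2014). They give embeddings of finite sets (Krahmer & Ward, 2011) and of general sets (Oymak et al., 2018).

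These bounds exceed the Gaussian number of rows by logarithmic factors. For subsampled Hadamard matrices, some loss is necessary (Błasiok et al., 2019). Logarithmic factors also appear in the version of the theorem of Kashin (1977) for bounded orthonormal systems (Guédon et al., 2008).

**Discussion.** To our knowledge, the optimal dimension had not been reached in time $O(n\log n)$ over the whole range, by any construction.

We borrow several techniques:

- Maurey's empirical method, as used in the restricted isometry papers above;
- the block argument of Krahmer & Ward (2011);
- the use of the $\ell_4$ norm by Ailon & Liberty (2009);
- the decoupling proof of the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

The new ingredient is a reverse martingale obtained by repeatedly compressing the extremal vector. Its increments are orthogonal, so there is no loss depending on the number of scales.

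## 4 An Uncertainty Principle for Two Random Diagonals

**Theorem 4.1 (Submatrices of a random structured product).** *Let $F_1,F_2,F_3$ be flat, let $D,D'$ be independent sign matrices, and let $\Phi=F_3D'F_2DF_1$. With probability at least $1-e^{-n^c}$,*
$$\mu_k(\Phi)\le C(k/n)^{1/3}\qquad\text{for all }1\le k\le n.\tag{3}$$

The idea is as follows. A large value of $\mu_k$ gives sparse vectors $x,w$ for which $y=DF_1x$ and $z=D'F_3^*w$ are correlated through $F_2$. The small entries of $y$ and $z$ can be handled by chaining. The large entries form sparse vectors, and a short random sample captures their correlation.

Conditioning on that sample replaces them by vectors that take few values. The signs act on the small entries of such vectors as fresh randomness, which forces these entries to carry little mass. The remaining entries form sparser vectors, and the argument repeats.

### 4.1 Three Preliminary Lemmas

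In this subsection, $F$ is flat and $D$ is a sign matrix.

**Lemma 4.1 (Maurey sample).** *Let $\|v\|_1\le R$ and let $1\le q\le n$ be an integer. There is a random vector $\hat v$ such that each coordinate of $F(v-\hat v)$ has $L^p$ norm $\lesssim R\sqrt{p/(qn)}$ for all $p\ge2$. Its values lie in a set of size at most $(5en/q)^q$ that depends only on $n,q,R$.*

*Proof of Lemma 4.1.* The vector $v$ is a convex combination of $0$ and of the coordinate vectors multiplied by $\pm2R$ or $\pm2\mathrm iR$. Let $\hat v$ be the average of $q$ independent draws from this combination. It has at most $\binom{4n+q}{q}$ possible values. Each coordinate of $F(v-\hat v)$ is an average of $q$ independent centered variables bounded by $4R/\sqrt n$, which gives the moment bound. ∎

**Lemma 4.2 (One scale).** *Let $h,r\ge1$, and let $\mathcal V,\mathcal W$ be fixed sets of at most $e^h$ vectors. With probability at least $1-e^{-2h}$, all $v\in\mathcal V$ and $w\in\mathcal W$ satisfy*
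$$|\langle w,Dv\rangle|\lesssim\|w\|\,\|v\|_{(h)},\qquad \|FDv\|_{(r)}\lesssim(r/n)^{0.45}\|v\|+\|v\|_{(h)} .$$

*Proof of Lemma 4.2.* The $\lceil h\rceil$ largest entries of $v$ satisfy both bounds for every $D$. Let $v'$ be the rest of $v$, so that $\|v'\|_\infty\le\|v\|_{(h)}/\sqrt h$.

The sum $\langle w,Dv'\rangle$ has coefficient norm at most $\|w\|\|v'\|_\infty$. The function $\|FDv'\|_{(r)}$ is convex and $\|v'\|_\infty$-Lipschitz in the signs. Its mean is $\lesssim(r/n)^{0.45}\|v\|$, by (1) with $p=20$ and the flatness of $F$. Apply Hoeffding's inequality and convex concentration with $t=C\sqrt h$, and take a union bound. ∎

The next lemma treats many scales at once, with a leading term that does not depend on their number.

**Lemma 4.3 (Many scales).** *Let $\rho=k/n\le1/2$ and $1\le J\le n$. Let $t_j=t_0\rho^{-j}$ with $t_J\le1$, and let $L_0,\dots,L_{J-1}\ge n^{1/5}$. Consider a fixed family of sequences of vectors $(v^0,\dots,v^J)$ such that:*

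- *$v^J=0$, and $\|v^0-v^j\|_\infty\le t_j$ for all $j$;*
- *for $j<J$, the tuple $(v^j,\dots,v^J)$ takes at most $e^{L_j}$ values.*

*With probability at least $1-e^{-n^{1/5}}$, every sequence in the family satisfies*
$$\|FDv^0\|_{(k)}\lesssim\rho^{1/3}\|v^0\|+\rho^{-2}\sum_{j<J}t_j\sqrt{L_j}+\frac1n .$$

*Proof of Lemma 4.3.* We first replace $v=v^0$ by a sum of pieces with disjoint supports. For $1\le j<J$, let $I_j$ be the set of coordinates $l$ for which $j$ is the largest index with $|v^j_l|>2t_j$. Let $I_0$ contain the remaining coordinates. On $I_j$ we have $|v_l|\le3t_{j+1}$, and also $|v_l|>t_j$ if $j\ge1$.

Put $j'=\max(j-1,0)$, and let $u_j$ be the restriction of $v^{j'}$ to $I_j$. On $I_j$ we have $|v_l-v^{j'}_l|\le\rho|v_l|$. Hence
$$\Big\|v-\sum_ju_j\Big\|\le\rho\|v\|,\qquad\sum_j\|u_j\|^2\le4\|v\|^2,\qquad\|u_j\|_\infty\le6\rho^{-2}t_{j'} .$$
Moreover, $(v^{j'},\dots,v^J)$ determines $I_j$ and $u_j,\dots,u_{J-1}$.

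For $\sigma\ge0$, define
$$N_\sigma(g)=\inf_f\Big\{\|g-f\|+\big(k^{2/3}\|f\|_6^2+\sigma^2\big)^{1/2}\Big\}.$$
This function is convex and $1$-Lipschitz in $g$, and nondecreasing in $\sigma$. It satisfies $N_\sigma(0)\le\sigma$ and, by (1), $N_0(g)\ge\|g\|_{(k)}$.

Let $g_j=FD(u_j+\dots+u_{J-1})$, with $g_J=0$. Fix $j$, $\sigma$ and the tuple $(v^{j'},\dots,v^J)$. Condition on the signs outside $I_j$. Then $g_{j+1}$ is fixed, while $\xi=FDu_j$ is symmetric and satisfies $k^{2/3}\mathbb E\|\xi\|_6^2\lesssim\rho^{2/3}\|u_j\|^2$.

Use $f+\xi$ in the infimum defining $N_\sigma(g_{j+1}+\xi)$. The smoothness of $\ell_6$ shows that the conditional mean of $N_\sigma(g_j)$ is at most $N_{\sigma'}(g_{j+1})$, where
$$\sigma'^2=\sigma^2+C\rho^{2/3}\|u_j\|^2 .$$
Now apply convex concentration, with a union bound over $j$, the tuples, and the grid $\sigma\in n^{-2}\mathbb Z\cap[0,C\sqrt n]$. With the stated probability, all these choices satisfy
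$$N_\sigma(g_j)\le N_{\sigma'}(g_{j+1})+C\|u_j\|_\infty\sqrt{L_{j'}} .$$

Iterate from $j=0$ and $\sigma=0$, rounding $\sigma'$ up to the grid at each step. The final value of $\sigma$ is at most $C\rho^{1/3}\|v\|+Jn^{-2}$. It stays in the range of the grid because $\|v\|\le\sqrt n$. Summing the errors gives the result. ∎

### 4.2 Proof of Theorem 4.1

Fix $k$ and put $\rho=k/n$. Since $\mu_k\le1$, we may assume that $\rho$ is below a small absolute constant. In particular, $n$ is large.

Put $b=n^{1/310}$, and let $\mathcal B$ be any event of probability at least $e^{-b}$. We write $\mathbf E$ for the expectation conditional on $\mathcal B$, including all auxiliary samples. We will prove
$$\mathbf E\,\mu_k(\Phi)\le C\rho^{1/3}.\tag{4}$$
It follows that the event $\{\mu_k(\Phi)>C\rho^{1/3}\}$ has probability below $e^{-b}$. A union bound over $k$ then proves the theorem.

Let $x,w\in\mathcal N_k$ maximize $\Re\langle w,\Phi x\rangle$. These vectors are random. Set
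$$y=DF_1x,\qquad z=D'F_3^*w,\qquad\text{so that}\quad\langle w,\Phi x\rangle=\langle z,F_2y\rangle .$$
For $j\ge0$, put
$$\rho_j=\rho^{30+2j},\qquad s_j=\rho_jn,\qquad\tau_j=s_j^{-1/2}.$$

Let $T_j$ be the Euclidean projection onto $\{\|v\|_\infty\le\tau_j\}$, and let $S_jv=v-T_jv$. Both maps commute with sign matrices and do not increase norms. The map $T_j$ is $1$-Lipschitz in each coordinate. As a projection onto a convex set, it satisfies
$$\|T_jv-T_jv'\|^2\le\Re\langle T_jv-T_jv',v-v'\rangle .\tag{5}$$
If $\|v\|\le1$, then $S_jv$ has at most $s_j$ nonzero entries. Therefore
$$\|S_jv\|_1\le s_j^{1/2},\qquad\|S_jv\|_{4/3}\le s_j^{1/4}.\tag{6}$$

We decompose
$$\langle z,F_2y\rangle=\langle z,F_2T_0y\rangle+\langle T_0z,F_2S_0y\rangle+\langle S_0z,F_2S_0y\rangle.\tag{7}$$

**Step 1: the small entries.** Put $q_i=2^i\lceil\rho^{31}n\rceil$ and $h_i=\rho^{-1/10}q_i$. Let $I$ be the first index with $q_I>k$, so that $1\le I\lesssim\log(1/\rho)$.

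Since $q_0\ge(\rho^{31}n)^{1/310}$, we have $h_0\ge\max(b,\rho^{-1/10})$. Thus an application of Lemma 4.2 with $h\ge h_0$ fails with probability at most $e^{b-2h}\le\rho^2$, conditionally on $\mathcal B$.

Let $a=T_0F_1x$. For $i<I$, draw a Maurey sample $\hat x_i$ of $x$ with $q=q_i$ and $R=\sqrt k$. Define
$$a_{-1}=0,\qquad a_i=\mathbf E[a\mid\hat x_0,\dots,\hat x_i]\quad(0\le i<I),\qquad a_I=a,$$
and let $d_i=a_i-a_{i-1}$. Then $a=\sum_{i=0}^Id_i$ and $\|d_i\|\le2$. The vector $d_i$ ranges over a deterministic set of size at most $e^{Cq_i\log(1/\rho)}\le e^{h_i}$.

Take $p=620$. Each coordinate of $d_i$ has $L^p$ norm $\lesssim\sqrt{\rho/q_i}$:

- For $i=0$, this follows from $\|a\|_\infty^2\le\min(\tau_0^2,\rho)\le2\rho/q_0$.
- For $i\ge1$, conditional expectation contracts $L^p$. The norm is thus at most twice that of the same coordinate of $a-T_0F_1\hat x_{i-1}$, and Lemma 4.1 applies.

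By (1) and the inequality $n/h_i\le\rho^{-31}$,
$$\big(\mathbf E\|d_i\|_{(h_i)}^2\big)^{1/2}\lesssim\sqrt{h_i}\,(n/h_i)^{1/p}\sqrt{\rho/q_i}\le\rho^{2/5}.\tag{8}$$

Put $r=\rho^{-1/10}k$. Apply the second bound of Lemma 4.2 to each $d_i$ and sum. This gives
$$\mathbf E\|F_2Da\|_{(r)}\lesssim\rho^{2/5}\log(1/\rho)\lesssim\rho^{1/3}.$$
For fixed $D$, each of the vectors $F_2Da$ and $F_3^*w$ ranges over a set of size at most $|\mathcal N_k|\le e^r$, and these sets do not depend on $D'$. The first bound of Lemma 4.2, applied to $D'$ with $h=r$, therefore gives
$$\mathbf E|\langle z,F_2T_0y\rangle|\lesssim\rho^{1/3}.$$
The same argument with the two sides exchanged bounds the second term of (7).

We record one more consequence. Let $\beta$ be any random vector taking at most $e^{q_0}$ values. Apply Lemma 4.2 to $\langle\beta,Dd_i\rangle$, then use (8) and the Cauchy–Schwarz inequality. Doing this on both sides gives
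$$\mathbf E|\langle\beta,T_0y\rangle|+\mathbf E|\langle\beta,T_0z\rangle|\lesssim\rho^{1/3}(\mathbf E\|\beta\|^2)^{1/2}.\tag{9}$$

**Step 2: a reverse martingale for the large entries.** If $\rho^{31}n\le1$, then $\|y\|_\infty\le\sqrt\rho\le\tau_0$, and the last term of (7) vanishes. Assume now that $\rho>n^{-1/31}$.

Let $J$ be the first index with $s_J\le n^{1/3}$. By (6) and flatness,
$$|\langle S_Jv',F_2S_Jv\rangle|\le s_J/\sqrt n\le\rho\qquad\text{whenever }\|v\|,\|v'\|\le1 .\tag{10}$$
This settles the case $J=0$, so assume $J\ge1$.

We construct a Markov chain $X_0,\dots,X_J$ under the conditional law. Start with
$$X_0=(D,D'),\qquad Y_0=Y_0^\sharp=S_0y,\qquad Y_0^\flat=0 .$$
Given $X_j$, let $X_{j+1}$ be a Maurey sample of $Y_j^\sharp$ with $R=\sqrt{s_j}$ and $q=\lceil\rho_j^{5/4}n\rceil$. Then set
$$Y_{j+1}=\mathbf E[Y_0\mid X_{j+1}],\qquad Y_{j+1}^\sharp=S_{j+1}Y_{j+1},\qquad Y_{j+1}^\flat=T_{j+1}Y_{j+1}.$$
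Define $Z_j,Z_j^\sharp,Z_j^\flat$ from $Z_0=S_0z$ in the same way, using the same chain. All these vectors have norm at most $1$.

Let $\mathcal G_j$ be the $\sigma$-algebra generated by $X_j,\dots,X_J$. The Markov property gives $Y_j=\mathbf E[Y_0\mid\mathcal G_j]$, and likewise for $Z_j$. For $j<J$, Lemma 4.1 shows that $\mathcal G_{j+1}$ has at most $e^{L_j}$ atoms, where
$$L_j=\rho_j^{6/5}n\ge n^{1/5}.$$

Write $\Delta_j\xi=\xi-\mathbf E[\xi\mid\mathcal G_{j+1}]$ for $j<J$, and $\Delta_J\xi=\xi$. Martingale differences are orthogonal, so
$$\mathbf E\langle Z_0,F_2Y_0\rangle=\sum_{j=0}^J\mathbf E\langle\Delta_jZ_j,F_2\Delta_jY_j\rangle .\tag{11}$$
For the same reason, $\sum_j\mathbf E\|\Delta_jY_j\|^2\le1$ and $\sum_j\mathbf E\|\Delta_jZ_j\|^2\le1$.

Consider the sparse parts first. For $j<J$, the vector $\Delta_jZ_j^\sharp$ is orthogonal in $L^2$ to every $\mathcal G_{j+1}$-measurable vector. Hölder's inequality, (6) and Lemma 4.1 give
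$$
\begin{aligned}
\big|\mathbf E\langle\Delta_jZ_j^\sharp,F_2\Delta_jY_j^\sharp\rangle\big|
&=\big|\mathbf E\langle\Delta_jZ_j^\sharp,F_2(Y_j^\sharp-X_{j+1})\rangle\big|\\
&\le2s_j^{1/4}\,\mathbf E\|F_2(Y_j^\sharp-X_{j+1})\|_4\\
&\lesssim s_j^{1/4}n^{-1/4}\rho_j^{-1/8}=\rho_j^{1/8}.
\end{aligned}
$$
Together with (10) for $j=J$, these terms sum to $O(\rho)$.

**Step 3: the truncated increments are small.** Let
$$\beta_j=\Delta_jY_j^\flat,\qquad\beta=\sum_{j=1}^J\beta_j,\qquad\kappa^2=\mathbf E\|\beta\|^2=\sum_j\mathbf E\|\beta_j\|^2 .$$
For $j<J$, apply (5) to two copies of $Y_j$ that are independent given $\mathcal G_{j+1}$. For $j=J$, apply it to $Y_J$ and $0$. In both cases,
$$\mathbf E\|\beta_j\|^2\le\mathbf E\,\Re\langle\beta_j,\Delta_jY_j\rangle=\mathbf E\,\Re\langle\beta_j,Y_0\rangle .$$
Thus $\kappa^2\le\mathbf E\,\Re\langle\beta,Y_0\rangle$, and in particular $\kappa\le1$.

The vector $\beta$ takes at most $e^{L_0}\le e^{q_0}$ values. Since $Y_0=DF_1x-T_0y$ and $x$ is $k$-sparse, (9) gives
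$$\kappa^2\le\mathbf E\|F_1^*D\beta\|_{(k)}+C\rho^{1/3}\kappa .$$

We apply Lemma 4.3 to the possible values of the sequence $v^j=\beta_{j+1}+\dots+\beta_J$, with $t_j=4\tau_j$. Its hypotheses hold because:

- $\|\beta_j\|_\infty\le2\tau_j$, so $\|\beta-v^j\|_\infty\le4\tau_j$;
- $(v^j,\dots,v^J)$ is $\mathcal G_{j+1}$-measurable for $j<J$;
- $t_J\le4n^{-1/6}/\rho\le1$.

The error term in that lemma is
$$\rho^{-2}\sum_{j<J}t_j\sqrt{L_j}=4\rho^{-2}\sum_{j<J}\rho_j^{1/10}\lesssim\rho .$$
Its exceptional event has conditional probability at most $e^{b-n^{1/5}}\le n^{-2}$, so it contributes at most $\kappa/n$ to the expectation. We obtain $\kappa^2\lesssim\rho^{1/3}\kappa+\rho$, and hence $\kappa\lesssim\rho^{1/3}$.

The corresponding quantity $\kappa'$ for $Z$ obeys the same bound, using $D'$ and $w$.

Finally, split each vector in (11) into its $\sharp$ and $\flat$ parts. By the Cauchy–Schwarz inequality, the terms containing a $\flat$ part sum to at most $\kappa+2\kappa'$. The other terms were bounded in Step 2. Together with Step 1, this proves (4). ∎

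**Corollary 4.1 (Fast Kashin decomposition).** *If (3) holds, then for all $x\in\mathbb C^n$,*
$$c\sqrt n\,\|x\|\le\|x\|_1+\|\Phi x\|_1\le2\sqrt n\,\|x\| .$$

*Proof of Corollary 4.1.* Only the lower bound for large $n$ needs proof. Choose $k\ge cn$ with $\mu_k(\Phi)\le1/2$, and let $\|x\|=1$. Keeping only the $k$ largest entries of a vector $v$ changes it by at most $\|v\|_1/\sqrt k$ in norm. Apply this to $x$ and to $w=\Phi x$ in the identity $\langle w,\Phi x\rangle=1$. We get $1\le\frac12+(\|x\|_1+\|\Phi x\|_1)/\sqrt k$. ∎

## 5 Concentration of Diagonal-Circulant Products

We can now state the main result.

**Theorem 5.1 (Hanson–Wright inequality for four layers).** *Fix any finite family of unit vectors $x_\alpha$, matrices $A_\alpha$ and numbers $k_\alpha\ge1$. With probability at least $1-\sum_\alpha e^{-k_\alpha}-e^{-n^c}$,*
$$\Big|\langle U_8x_\alpha,A_\alpha U_8x_\alpha\rangle-\frac{\operatorname{tr}A_\alpha}{n}\Big|\le C\,\frac{\sqrt{k_\alpha}\,\|A_\alpha\|_F+k_\alpha\|A_\alpha\|}{n}\qquad\text{for all }\alpha .$$
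*If the matrices $A_\alpha$ are diagonal, the same holds for $U_7$.*

Call a unitary matrix *good* if it satisfies (3). The adjoint of a good matrix is good. The proof of Theorem 5.1 rests on two lemmas.

**Lemma 5.1 (Flattening an arbitrary vector).** *Let $\Phi$ be good, let $\|x\|=1$, and let $1\le k\le n$ be an integer. Put $u=\Phi Dx$, and let $u^\circ$ be $u$ with its $k$ largest entries set to zero. With probability at least $1-e^{-k}$,*
$$\|u\|_{(2k)}\lesssim(k/n)^{0.3},\qquad\|u^\circ\|_4^4\lesssim1/n .$$

*Proof of Lemma 5.1.* Fix an integer $r\in[k,n]$ and $w\in\mathcal N_r$. Split the coordinates into blocks $B_0,B_1,\dots$ of size $r$, in decreasing order of $|x_l|$. On each block, $\Phi^*w$ has norm at most $\mu_r(\Phi)$.

The block $B_0$ contributes at most $\mu_r(\Phi)$ to $\langle\Phi^*w,Dx\rangle$. The other blocks form a sum of signs whose squared coefficient norm is at most
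$$\mu_r(\Phi)^2\sum_{j\ge1}\|x_{B_j}\|_\infty^2\le\mu_r(\Phi)^2/r .$$
By Hoeffding's inequality and a union bound over $\mathcal N_r$,
$$\|u\|_{(r)}\lesssim\mu_r(\Phi)\sqrt{\log(en/r)}\lesssim(r/n)^{0.3},$$
except with probability $e^{-2r}$. This holds for all $r\ge k$ with probability at least $1-e^{-k}$, which gives the first bound.

The $r$-th largest entry of $u$ is then $\lesssim(r/n)^{0.3}r^{-1/2}$. Hence $\|u^\circ\|_4^4\lesssim n^{-1.2}\sum_{r\le n}r^{-0.8}\lesssim1/n$. ∎

Write $V_7=D_7\Phi'D_4\Phi D_1$, where
$$\Phi=F_3D_3F_2D_2F_1,\qquad\Phi'=F_6D_6F_5D_5F_4 .$$

**Lemma 5.2 (Subgaussian outputs).** *Condition on good values of $\Phi$ and $\Phi'$. For every unit $x$, the vectors $V_7x$ and $V_8x$ are $(C/\sqrt n)$-subgaussian.*

*Proof of Lemma 5.2.* For unit $w$, we have $\langle w,V_7x\rangle=\langle u',D_4u\rangle$ with $u=\Phi D_1x$ and $u'=\Phi'^*D_7w$. Apply Lemma 5.1 to both vectors.

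The coordinates among the $k$ largest of either vector contribute $\lesssim(k/n)^{0.6}$. The others form a sum of the signs of $D_4$, with coefficient norm at most $\|u^\circ\|_4\|u'^\circ\|_4\lesssim n^{-1/2}$. Therefore
$$\mathbb P\big(|\langle w,V_7x\rangle|>C\sqrt{k/n}\big)\le3e^{-k}.$$
This is trivial for $k>n$, so it holds for every integer $k\ge1$. The vector $V_7x$ is centered because of $D_7$. Finally, $V_8x$ is the image of $V_7x$ under an independent unitary matrix. ∎

*Proof of Theorem 5.1.* Discard the indices with $A_\alpha=0$. For $Q=(Q_\alpha)$, put
$$\theta_\alpha=\frac{\sqrt{k_\alpha}\|A_\alpha\|_F+k_\alpha\|A_\alpha\|}{n},\qquad|Q|=\max_\alpha\frac{|Q_\alpha|}{\theta_\alpha},\qquad\pi=\sum_\alpha e^{-k_\alpha}+ne^{-n^c}.$$
Call a random family $Q$ *controlled* if $\mathbb E(|Q|-C)_+\le C\pi$ for an absolute constant $C$. This property is preserved by a bounded number of sums and of multiplications by constants.

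If $Q_\alpha$ has $L^{k_\alpha}$ norm at most $C\theta_\alpha$ for every $\alpha$, then $Q$ is controlled. To see this, apply $(t-1)_+\le t^{k_\alpha}$ to $t=|Q_\alpha|/(eC\theta_\alpha)$ and sum over $\alpha$.

*Matrices with zero diagonal.* Let $K\in\{7,8\}$. Let $M_\alpha$ have zero diagonal, with $\|M_\alpha\|\le2\|A_\alpha\|$ and $\|M_\alpha\|_F\le\|A_\alpha\|_F$. We show that the family $\langle V_Kx_\alpha,M_\alpha V_Kx_\alpha\rangle$ is controlled. We omit the index $\alpha$.

Draw independent copies $D_i'$ of the sign matrices, and use a prime for products made from these copies. Set $U_0=G_K=I$ and $G_i=D_KF_{K-1}\cdots D_{i+1}F_i$ for $1\le i<K$. Define
$$Q^0=\langle V_Kx,MV_K'x\rangle,\qquad Q^i=\langle G_iD_iU_{i-1}x,\;MG_i'D_iU_{i-1}x\rangle\quad(1\le i\le K).$$
The family we want is $Q^K$, and we proceed by induction on $i$.

Conditionally on $\Phi$, $\Phi'$ and their copies being good, Lemma 5.2 and (2) give the required moment bound for $Q^0$. The complementary event has probability at most $4e^{-n^c}$, and $|Q^0|\le2n$ always. So $Q^0$ is controlled.

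View $Q^i$ as a quadratic form in the signs of $D_i$. Its decoupled version is $Q^{i-1}$. Its diagonal part is
$$R^i=\sum_l|(U_{i-1}x)_l|^2\,\langle G_ie_l,MG_i'e_l\rangle,$$
where $e_l$ are the coordinate vectors. We have $R^K=0$ because $M$ has zero diagonal.

For $i<K$, the vector $D_{i+1}F_ie_l$ is $(C/\sqrt n)$-subgaussian because $F_i$ is flat. The same is then true of the independent vectors $G_ie_l$ and $G_i'e_l$. The weights $|(U_{i-1}x)_l|^2$ sum to $1$ and are independent of these vectors. Thus (2) shows that $R^i$ is controlled.

Decoupling, applied conditionally on the other signs, gives
$$\mathbb E(|Q^i-R^i|-4C)_+\le4\,\mathbb E(|Q^{i-1}|-C)_+ .$$
Hence $Q^i$ is controlled whenever $Q^{i-1}$ is. The induction has at most eight steps.

*General matrices.* Write $F_8^*AF_8=M+\Lambda$, where $\Lambda$ is diagonal and $M$ has zero diagonal. Since $F_7$ is flat, the matrix $M'=F_7^*\Lambda F_7-\frac{\operatorname{tr}A}{n}I$ also has zero diagonal. Both $M$ and $M'$ satisfy the norm conditions above, and
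$$\langle U_8x,AU_8x\rangle-\frac{\operatorname{tr}A}{n}=\langle V_8x,MV_8x\rangle+\langle V_7x,M'V_7x\rangle .$$
So the family $Q$ of deviations is controlled. For $U_7$ and diagonal $A$, take $\Lambda=A$ and keep only the second term.

Markov's inequality gives $\mathbb P(|Q|>C+t)\le C\pi/t$. Since $ne^{-n^c}\lesssim e^{-n^{c/2}}$, the theorem follows by taking $t$ to be a large constant and halving $c$. ∎

**Remark.** An additive term in the failure probability is unavoidable. Take $F_j=H$, and let $x$ be the normalized indicator of a subgroup of size $\sqrt n$. With probability $2^{-8\sqrt n}$, all the signs met by $x$ equal $1$, and then $U_8x=x$. The inequality fails on this event for $A=xx^*$ and $k=cn$.

## 6 Embeddings and Initialization

### 6.1 Optimal Dimension Reduction

For a subset $\mathcal X$ of the unit sphere of $\mathbb C^n=\mathbb R^{2n}$, let $\omega(\mathcal X)=\mathbb E\sup_{x\in\mathcal X}\Re\langle g,x\rangle$, where $g$ is a standard Gaussian vector. The next statement is the theorem of Gordon (1988), up to a constant, with a structured matrix in place of a Gaussian one.

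**Corollary 6.1 (Embedding an arbitrary set).** *Let $P$ select any fixed set of $m$ coordinates, and let $B=\sqrt{n/m}\,PU_K$ with $K\in\{7,8\}$. If $\varepsilon,\delta\in(0,1)$ and*
$$m\ge C\varepsilon^{-2}\big(\omega(\mathcal X)^2+\log(2/\delta)\big),$$
*then $\sup_{x\in\mathcal X}\big|\|Bx\|-1\big|\le\varepsilon$ with probability at least $1-\delta-e^{-n^c}$.*

*Proof of Corollary 6.1.* We use a standard chaining argument, as in Oymak et al. (2018). By passing to the limit along finite subsets, we may assume that $\mathcal X$ is finite.

The majorizing measure theorem (Talagrand, 2014) gives sets $\mathcal X_j\subset\mathcal X$ of size at most $2^{2^j}$ with the following property. Each $x\in\mathcal X$ has approximations $x_j\in\mathcal X_j$, eventually equal to $x$, such that
$$\sum_{j\ge1}2^{j/2}\|x_j-x_{j-1}\|\lesssim\omega(\mathcal X).$$
Let $j_0\ge0$ be the least index with $2^{j_0}\ge\log(2/\delta)$, and let $j_1\ge j_0$ be the largest with $2^{j_1}\le m$.

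Let $\mathcal Y_j$ consist of $\mathcal X_j$, $\mathcal X_{j-1}$ and their normalized nonzero differences. Apply Theorem 5.1 with $A=(n/m)P^*P$ at all levels $j\ge j_0$ used by the chains. At level $j$, take $k=C2^j$ and test the normalized nonzero vectors $u+\zeta v$, where $u,v\in\mathcal Y_j$ and $\zeta^4=1$. The terms $e^{-k}$ sum to at most $\delta$. Polarization gives
$$|\langle u,(B^*B-I)v\rangle|\lesssim\sqrt{2^j/m}+2^j/m\qquad(u,v\in\mathcal Y_j).$$

Telescoping the quadratic form from $j_0$ to $j_1$ yields
$$\big|\|Bx_{j_1}\|^2-1\big|\lesssim\big(2^{j_0/2}+\omega(\mathcal X)\big)/\sqrt m .$$
For $j>j_1$, we have $\|B(x_j-x_{j-1})\|\lesssim\sqrt{2^j/m}\,\|x_j-x_{j-1}\|$. Hence $\|B(x-x_{j_1})\|\lesssim\omega(\mathcal X)/\sqrt m$, and the claim follows. ∎

The usual bounds on $\omega$ give the following cases, for fixed $\delta$. The matrix $B$ is applied in time $O(n\log n)$ for every $m\le n$.

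| Vectors to preserve | Sufficient number of rows |
|---|---|
| Differences of $N$ points | $C\varepsilon^{-2}\log N$ |
| $s$-sparse vectors in any fixed orthonormal basis | $C\varepsilon^{-2}s\log(en/s)$ |
| A subspace of dimension $d$ | $C\varepsilon^{-2}d$ |

The first line matches the lower bound of Larsen & Nelson (2017), which holds even for nonlinear maps over almost the whole range of $\varepsilon$.

### 6.2 Initialization of Deep Diagonal-Circulant Networks

Let $\mathrm{ReLU}$ act separately on real and imaginary parts. Let $\mathcal F$ be the composition of $p$ layers $x\mapsto\sqrt2\,\mathrm{ReLU}(Vx)$, where the matrices $V$ are independent copies of $V_7$. In the Fourier case, each $V$ is a product of four diagonal and three circulant matrices. This initialization preserves the norms of exponentially many inputs at once.

**Corollary 6.2 (Signal propagation).** *Fix $N$ inputs and $\varepsilon,\delta\in(0,1)$. If $n\ge C\varepsilon^{-2}p\log(3N/\delta)$, then with probability at least $1-\delta-pe^{-n^c}$, every input satisfies*
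$$(1-\varepsilon)\|x\|\le\|\mathcal F(x)\|\le(1+\varepsilon)\|x\| .$$

*Proof of Corollary 6.2.* Condition on the matrix $\Phi'$ of every layer being good. For unit $x$, write $Vx=D_7u$ with $u=\Phi'D_4(\Phi D_1x)$. If $\eta_l$ are the signs of $D_7$, then
$$2\|\mathrm{ReLU}(D_7u)\|^2-1=\sum_l\eta_l\big(\Re u_l\,|\Re u_l|+\Im u_l\,|\Im u_l|\big).$$
The coefficients have modulus at most $|u_l|^2$. As in Lemma 5.2, Lemma 5.1 shows that this variable is $(C/\sqrt n)$-subgaussian.

It follows that $\|\mathcal F(x)\|^2=\|x\|^2\prod_{i\le p}(1+r_i)$, where the $r_i$ are martingale differences that are conditionally $(C/\sqrt n)$-subgaussian. With probability at least $1-3e^{-k}$, their exponential moments give
$$\Big|\sum r_i\Big|\lesssim\sqrt{pk/n},\qquad\sum r_i^2\lesssim(p+k)/n .$$
Take $k=\log(3N/\delta)$, expand the logarithm of the product, and take a union bound over the inputs. ∎

### 6.3 Three Blocks Are Not Enough

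**Proposition 6.1.** *Let $n\to\infty$ through powers of two. There are integers $m\le n$ and finite sets $\mathcal X$ of unit vectors with $m/\log|\mathcal X|\to\infty$ such that, if $P$ selects the first $m$ coordinates,*
$$\max_{x\in\mathcal X}\sqrt{n/m}\,\|PHD_3HD_2HD_1x\|\to\infty\quad\text{in probability}.$$

*Proof of Proposition 6.1.* Let $t$ be the power of two in $(\frac14\log_2n,\frac12\log_2n]$. Put $m=n/t$ and $\lambda=\sqrt{\log t}$. The first $m$ rows of $H$ span the functions that are constant on the $m$ cosets of a subgroup of size $t$.

Let $s=\lfloor m/(t\lambda)\rfloor$ and $k=st$. Let $\mathcal X$ consist of all vectors with entries $\pm k^{-1/2}$ on a union of $s$ cosets and zero elsewhere. This set is invariant under $D_1$. For large $n$,
$$\log|\mathcal X|\le k\log2+s\log(em/s)\le k\le m/\lambda .$$

With probability at least $1-e^{-m/\sqrt n}$, the matrix $D_3$ equals $1$ on some coset. Condition on such a $D_3$, and let $f$ be the normalized indicator of that coset. Then
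$$\|PHD_3HD_2HD_1x\|\ge|\langle g,D_1x\rangle|,\qquad g=HD_2Hf .$$

The vector $g$ is constant on cosets. Its values are $\zeta_i/\sqrt n$, where each $\zeta_i$ is a normalized sum of $m$ independent signs. For $i\ne j$, the pair $(\zeta_i,\zeta_j)$ has the law of $(S+S',S-S')/\sqrt2$, where $S,S'$ are independent normalized sums of $m/2$ signs.

Let $\gamma$ be the probability that a standard Gaussian exceeds $\lambda$ in modulus. For large $t$, we have $\gamma\ge2/t$. By the Berry–Esseen theorem, applied to $S$ and $S'$ in turn, the number of cosets with $|\zeta_i|>\lambda$ has mean $\gamma m+O(\sqrt m)$ and variance $O(m^{3/2})$. It is therefore at least $s$ with probability tending to $1$.

On this event, some $x\in\mathcal X$ has $\langle g,D_1x\rangle\ge\lambda\sqrt{k/n}$. The squared norm of its normalized image is at least $\lambda^2k/m\sim\lambda$, which tends to infinity. ∎

## 7 Conclusion

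### 7.1 Summary of the Contributions

For the concentration of quadratic forms, four random diagonal-circulant layers are as good as a dense random matrix, up to absolute constants and one failure event of probability $e^{-n^c}$. As a result, Johnson–Lindenstrauss embeddings, restricted isometries and Kashin decompositions of optimal order can all be applied with a bounded number of fast Fourier transforms.

### 7.2 Perspectives and Future Works

Corollary 6.1 holds with seven blocks and fails with three. We do not know whether four suffice, or whether three suffice when the rows are chosen at random. Our constants are large and the exponent $c$ is small, so the bounds do not indicate how many blocks to use at practical widths. Finally, our results concern random weights. Whether similar guarantees persist during training is open.
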